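# Library-Size Lower Bounds for Mixing Expected Shortfall Engines

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Bound the model tolerance of an Expected Shortfall audit from below, for bounded returns and tail probability $p\le1/4$.
- Determine the log-size of a universal engine library, $n/(p\delta^2)$ up to logarithms, for many assets $n$ and small tolerance $\delta$.
- Show that the required library size is linear in $1/\delta$ or less with two assets, and at least stretched-exponential with three or more.
- Allow arbitrary convex engines, arbitrary nonnegative weights, and any deterministic fitting procedure.

## Abstract

Fan (2026) certifies Expected Shortfall regret through mixes of $M$ risk engines that reproduce true risk differences within a tolerance $\delta$. We ask how small this tolerance can be in the worst case. We work on the long-only simplex of $n$ assets, with returns bounded by one and tail probability $p\le1/4$. Write $\Lambda_\delta=\log(n/(p\delta))$. If $n\ge C\Lambda_\delta^3$ and $\delta\le c\Lambda_\delta^{-9}$, the smallest library that attains tolerance $\delta$ for every law has $\log M$ of order $n/(p\delta^2)$, up to powers of $\Lambda_\delta$. Mixing return laws instead needs only $\log M=O(n\log(2/\delta))$. For fixed $n\ge3$ and fixed $p$, the required $\log M$ is $\delta^{-2+\Theta(1/n)}$ as $\delta\to0$, whereas $O(1/\delta)$ engines suffice for two assets. The lower bounds extend to engines fitted deterministically on $N$ observations. In the many-asset regime, the relevant effective sample size is $N+(\log M)/n$. The bounds concern the audit discrepancy and the certificate built on it, not realized regret.

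*Keywords:* Expected Shortfall, model averaging, model tolerance, lower bounds, convex approximation

## 1. Introduction

A risk desk whose models fail an audit has an obvious remedy: add more models and let the audit find a good average. The two-sample rule of Fan (2026) gives this remedy a precise setting. Engines $f_1,\dots,f_M$ assign an Expected Shortfall (ES) to each portfolio. A mix $\sum_mq_mf_m$ is admissible when it matches ES differences across audit portfolios within a tolerance $\delta$. The regret certificate rests on the budget

$$\Gamma_T=\delta+4e_T+4\bar R\,h(\mathcal B,\mathcal X).$$

More validation data reduce the second term, and more audit portfolios reduce the third. Neither helps with the first: if $\delta$ is too small, a sufficiently accurate audit rejects the library. This paper measures how quickly the attainable tolerance can fall as the library grows.

*Mixing functions and mixing laws.* Every bounded return law is close to a mixture of point masses on a grid. In fixed dimension, polynomially many point masses therefore reproduce every ES function. One might expect mixes of ES functions to be about as expressive. They are not. Mixed laws share one Value-at-Risk threshold, while mixed engines each keep their own.

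*The source of the obstruction.* A small change in probabilities can move the threshold across a gap in the loss distribution. This switches a kink of the ES function on or off. Nonnegative weights cannot cancel kinks, so an engine is useful only if its kinks fall mostly where the true function has them. We construct laws for which predicting even a small fraction of the kinks requires a great deal of information. The name of an engine carries only $\log M$ nats.

### 1.1. Contributions

Throughout, portfolios range over the long-only simplex, returns are bounded by one, and $p=1-\alpha\le1/4$. Lower bounds are worst-case over the return law.

1. *Many assets.* Suppose $M$ engines are fitted deterministically on $N$ observations, and put $L=N+(\log M)/n$. If $n$ exceeds a constant times $\log^3(n(2+L)/p)$, the best mix can have discrepancy $(1+pL)^{-1/2}$, up to logarithms (Theorem 3.1). For fixed $\alpha$, a library of size $e^{nN}$ then improves on the single historical engine by at most logarithmic factors.

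2. *A fixed number of assets.* For every $n\ge3$, the discrepancy can be as large as $(N+\log M)^{-1/2-9/(2(n-2))}$, up to logarithms (Theorem 3.2).

3. *Library size.* Upper bounds show that the first result gives the right dependence on $n$, $p$ and $\delta$ for unfitted libraries in its regime, up to logarithms. They also show that a correction of order $1/n$ in the second exponent is necessary (Corollary 4.2).

We do not determine the exact exponent for fixed $n$. The constants are not optimized, and we draw no numerical conclusion for small instances.

### 1.2. Positioning

ES forecast combination is studied by Taylor (2020). Wu et al. (2026) prove that cross-validated weights asymptotically match the best convex combination of candidate models. Righi and Targino (2026) compare averaged risk measures with the risk of aggregated distributions, and Zhu and Fukushima (2009) optimize over mixtures of laws. Our question is how good the best combination can be, simultaneously for all portfolios.

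*Core neighbor.* The closest published mathematics concerns indecomposability. Shephard (1964) showed that an indecomposable polytope can be approximated by Minkowski sums only in trivial ways. Johansen (1974) showed that extremal convex functions are dense in two variables. Bakaev et al. (2025) prove approximation barriers for polytopes built to limited depth from sums and unions. These results do not count generators. Their targets also need not be available here, because ES functions with bounded returns and fixed $p$ form a much smaller class than all convex functions. We know of no earlier library-size lower bound for this class.

**Table I:** Positioning against neighboring work.

| Stream | Object | Type of conclusion |
|---|---|---|
| Fan (2026) | a given engine library | regret certificate at a prescribed tolerance |
| Wu et al. (2026) | given ES forecasts | selected weights match the best mix |
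| Shephard (1964); Johansen (1974) | general polytopes or convex functions | qualitative indecomposability |
| This paper | any convex library, bounded-return ES targets | error of the best mix in terms of $M$ and $N$ |

Several tools are borrowed. Reading a nonnegative decomposition as a random message is familiar from lower bounds on nonnegative rank (Braverman and Moitra, 2013; Braun and Pokutta, 2016). Our test matrix is a relative of the Gap-Hamming matrix (Chakrabarti and Regev, 2012). We also use the level-one inequality (O'Donnell, 2014), a fourth-moment argument for Sidon sets (Rudin, 1960), and the restricted isometry property (Rudelson and Vershynin, 2008). The main new step is to realize such matrices as second differences of bounded-return ES functions, at nearly the largest possible amplitude.

## 2. Problem setting and the mixing obstruction

This section fixes notation and proves the two lemmas shared by both constructions.

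### 2.1. Feasible set and loss

Let $\mathcal X=\{x\in\mathbb R^n:x\ge0,\ \mathbf 1^\top x=1\}$. The loss vector $W=-R$ has a law $P_0$ on $[-1,1]^n$. A general return bound $\bar R$ multiplies all discrepancies by $\bar R$. Following Rockafellar and Uryasev (2002),

$$f_0(x)=\min_{\zeta\in[-1,1]}\Big\{\zeta+\frac1p\,\mathbb E(x^\top W-\zeta)_+\Big\},\qquad 0<p\le\tfrac14.\tag{2.1}$$

Equivalently, $f_0(x)$ is the mean loss over the worst probability mass $p$. We identify a scenario with the affine function $x\mapsto x^\top W$. Every affine function $\mathcal X\to[-1,1]$ arises in this way. Constants $c,C$ are positive and absolute unless a subscript shows otherwise.

### 2.2. Engine libraries

**Definition 2.1** (Fitting procedure). *An $(N,M)$-procedure is a deterministic map from training samples of size $N\ge0$ to lists $f_1,\dots,f_M$ of real-valued convex functions on $\mathcal X$. A mix is $f_q=\sum_mq_mf_m$ with $q\ge0$.*

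This includes the scenario engines of Fan (2026), once simulation seeds are fixed. The engines need not be ES functions or obey a common bound, and the weights need not sum to one.

For $\mathcal B\subseteq\mathcal X$, we use Fan's shift-invariant discrepancy

$$d_{\mathcal B}(f,g)=\sup_{\mathcal B}(f-g)-\inf_{\mathcal B}(f-g)\le d_{\mathcal X}(f,g).$$

### 2.3. Switching a kink on and off

**Lemma 2.1** (Threshold switch). *Consider a finite scenario law and a segment $x+t\xi\in\mathcal X$, $|t|\le1$. Let $0<\sigma\le b$. Suppose that along the entire segment each scenario has one of four types:*

- *high, with loss greater than $b$;*
- *buffer, with loss equal to $b$;*
- *one of two hinge scenarios, with losses $\sigma t$ and $-\sigma t$;*
- *low, with loss at most zero.*

*Suppose the high scenarios have total mass at most $p$. Write $p-\gamma$ for the combined high and buffer mass, and suppose each hinge has mass at least $\gamma$. Then the ES function satisfies*

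$$f(x+\xi)+f(x-\xi)-2f(x)=2\sigma\gamma_+/p.\tag{2.2}$$

*Proof.* If $\gamma\le0$, the worst mass $p$ consists of the high scenarios and a fixed part of the buffer. Hence $f$ is affine on the segment. If $\gamma>0$, it consists of the high scenarios, the whole buffer, and mass $\gamma$ from the hinge whose loss is $\sigma|t|$. Hence $f$ is an affine function plus $\gamma\sigma|t|/p$. $\square$

### 2.4. Kinks that no small library can predict

Let $\Omega$ be a finite set of *sites*. Each site $\omega$ has a center $x_\omega$ and a step $\xi_\omega$, with $x_\omega\pm A\xi_\omega\in\mathcal X$ for a common $A\ge1$. Define

$$\kappa_\omega(g)=g(x_\omega+\xi_\omega)+g(x_\omega-\xi_\omega)-2g(x_\omega).$$

The associated audit library $\mathcal B$ contains the points $x_\omega$ and $x_\omega\pm\xi_\omega$, the vertices $e_i$, and the barycenter $\mathbf 1/n$. We write $\operatorname{avg}_\omega$ for the uniform average over $\Omega$.

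**Lemma 2.2** (Mixing obstruction). *Let $P_\tau$, $\tau\in\{\pm1\}^k$, be laws supported in a common set of $S$ scenarios in $[-1,1]^n$, with ES functions $F_\tau$. Let $u_\omega\in\mathbb R^k$ satisfy $1/3\le\|u_\omega\|_2^2\le1$. Suppose $\theta\in(0,1]$ and $s,\varepsilon>0$ satisfy:*

*(a) $\kappa_\omega(F_\tau)=\theta\,(u_\omega^\top\tau)_+$ for all $\omega$ and $\tau$;*

*(b) $\operatorname{avg}_\omega(u_\omega^\top\mu-\frac14)_+\le\varepsilon$ whenever $\mu\in[-1,1]^k$ and $\|\mu\|_2^2\le s$;*

*(c) $n(\varepsilon+e^{-s/8})\le A\theta/288$;*

*(d) $\log(1+MS^N)\le s/4$.*

*Then for every $(N,M)$-procedure there is a $\tau$ such that*

$$d_{\mathcal B}(f_q,F_\tau)\ge\theta/125$$

*for every training sample from the common scenario set and every $q\ge0$.*

*Proof.* Pool the engines produced by all $S^N$ training samples into one list $g_1,\dots,g_{M'}$, where $M'\le MS^N$. If the claim fails, then every $\tau$ has weights $q(\tau)\ge0$ for which $g^\tau=\sum_mq_m(\tau)g_m$ satisfies

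$$d_{\mathcal B}(g^\tau,F_\tau)<\theta/125.\tag{2.3}$$

*Step 1 (normalization).* For convex $g$, put

$$G(g)=\frac1n\sum_ig(e_i)-g(\mathbf 1/n)\ge0.$$

The function $\tilde g(x)=g(x)-\sum_ix_ig(e_i)$ is nonpositive on $\mathcal X$. For $x\in\mathcal X$ we can write $\mathbf 1/n=x/n+(1-1/n)x'$ with $x'\in\mathcal X$. Convexity then gives $\tilde g(x)\ge-nG(g)$.

Every second difference of $g$ within $\mathcal X$ is therefore at most $2nG(g)$. A second difference is convex in its step and vanishes at step zero, so

$$0\le\kappa_\omega(g)\le2nG(g)/A.\tag{2.4}$$

Also, $G(F_\tau)\le2$, and (2.3) gives $\sum_mq_m(\tau)G(g_m)\le3$.

*Step 2 (a random engine).* Draw $\tau$ uniformly. Given $\tau$, draw an index $I$ with

$$\Pr(I=m\mid\tau)=q_m(\tau)G(g_m)/3,$$

and assign the remaining probability to $I=0$. Set $t_{m\omega}=3\kappa_\omega(g_m)/G(g_m)$, with value zero if $m=0$ or $G(g_m)=0$. By (2.4),

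$$0\le t_{m\omega}\le6n/A,\qquad\mathbb E[t_{I\omega}\mid\tau]=\kappa_\omega(g^\tau).$$

Write $Z_\omega=u_\omega^\top\tau$, and consider

$$V=\operatorname{avg}_\omega\mathbb E\big[(Z_\omega-\tfrac14)\,t_{I\omega}\big].$$

*Step 3 (accuracy makes $V$ large).* Since $Z_\omega$ is symmetric,

$$\mathbb E\big[(Z_\omega-\tfrac14)(Z_\omega)_+\big]=\tfrac12\mathbb EZ_\omega^2-\tfrac18\mathbb E|Z_\omega|\ge\tfrac16-\tfrac18=\tfrac1{24}.$$

By (2.3), $|\kappa_\omega(g^\tau)-\kappa_\omega(F_\tau)|\le2\theta/125$. Together with (a) and $\mathbb E|Z_\omega-\frac14|\le\frac54$, this yields

$$V\ge\frac\theta{24}-\frac\theta{50}>\frac\theta{48}.\tag{2.5}$$

*Step 4 (a short list makes $V$ small).* For indices of positive probability, let $\pi_m=\Pr(I=m)$ and $\mu_m=\mathbb E[\tau\mid I=m]$. Jensen's inequality gives

$$e^{\|\mu_m\|_2^2}\le\mathbb E\big[e^{\mu_m^\top\tau}\mid I=m\big]\le\pi_m^{-1}e^{\|\mu_m\|_2^2/2}.$$

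This is the level-one inequality $\|\mu_m\|_2^2\le2\log(1/\pi_m)$.

Call $m$ rare if $\pi_m<e^{-s/2}$. Condition (b) applies to $\mu_m$ for every other index. By (d), $I$ is rare with probability at most $e^{-s/4}$. Cauchy–Schwarz then gives $\mathbb E[|Z_\omega|\mathbf 1\{I\text{ rare}\}]\le e^{-s/8}$. Conditioning on $I$ and using (c), we obtain

$$V\le\frac{6n}A\sum_m\pi_m\operatorname{avg}_\omega(u_\omega^\top\mu_m-\tfrac14)_+\le\frac{6n}A(\varepsilon+e^{-s/8})\le\frac\theta{48}.$$

This contradicts (2.5). $\square$

## 3. Lower bounds on model tolerance

We now build two families of laws that satisfy Lemma 2.2. Both use pairs of scenarios with opposite losses. Moving probability within a pair changes the mass above the buffer, while the possible losses stay fixed.

### 3.1. Many assets

The first construction stores $K$ independent signs in $O(\log K)$ assets, at amplitude about $K^{-1/2}$. It uses a classical interpolation fact, proved in Appendix A.1.

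**Lemma 3.1** (Prescribed Fourier signs). *If $K^3\le2^D$, there is a set $\mathcal V\subseteq\{0,1\}^D$ of size $K$ with the following property. For every $\tau\in\{\pm1\}^{\mathcal V}$, some $\phi:\{0,1\}^D\to[-1,1]$ satisfies*

$$2^{-D}\sum_a\phi(a)(-1)^{a^\top v}=\frac{\tau_v}{\sqrt{3K}}\qquad(v\in\mathcal V).$$

**Theorem 3.1** (Tolerance with many assets). *Put*

$$L=N+\frac{\log M}n,\qquad\Lambda=\log\frac{n(2+L)}p,$$

*and suppose $p\le1/4$ and $n\ge C\Lambda^3$. There is a finite audit library $\mathcal B$, depending only on $(n,p,N,M)$, with the following property. For every $(N,M)$-procedure, some finite scenario law $P_0$ on $[-1,1]^n$ satisfies*

$$\inf_{q\ge0}d_{\mathcal B}(f_q,f_0)\ge\frac c{\Lambda^9\sqrt{1+pL}}\tag{3.1}$$

*with probability one over a training sample from $P_0$.*

*Proof.* *Step 1 (parameters).* Choose the integer $\rho\ge0$ with $1/8<2^\rho p\le1/4$. For a large absolute constant $C_1$, set

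$$r=\lceil C_1\Lambda\rceil^2,\quad D=2\lceil C_1\Lambda\rceil,\quad d=D+\rho,\quad K=\lceil256r^2d(1+pL)\rceil.$$

Then $\rho\le2\Lambda$ and $\log K\le\Lambda+O(\log(C_1\Lambda))$. Thus $K^3\le2^D$ when $C_1$ is large. Take $\mathcal V$ from Lemma 3.1. Choose the constant $C$ in the theorem so that $n\ge4rd$.

Reserve two assets for the hinge. From the others, form $r$ disjoint *sectors*, each containing

$$B=\Big\lfloor\frac{n-2}{2rd}\Big\rfloor\ge\frac n{8rd}$$

disjoint *blocks*. A block consists of $d$ pairs of assets. A word $(v,w)\in\{0,1\}^D\times\{0,1\}^\rho$ selects one asset from each pair.

A *cell* is a block together with a word $(v,w)\in\mathcal V\times\{0,1\}^\rho$. The number of cells in each sector is

$$H=B2^\rho K\ge4nr(1+pL)/p.\tag{3.2}$$

The vector $\tau$ has one sign for each of the $rH$ cells.

*Step 2 (the law within a block).* Fix a block. For each $w$, apply Lemma 3.1 to the signs $(\tau_{v,w})_{v\in\mathcal V}$ to obtain $\phi_w$. Draw

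$$w'\in\{0,1\}^\rho,\qquad a\in\{0,1\}^D,\qquad j\in\{0,\dots,D\}$$

independently and uniformly. Then draw $\epsilon\in\{\pm1\}$ with probabilities $\frac12(1+\epsilon(-1)^j\phi_{w'}(a))$. Define

$$\ell(v,w)=\epsilon\,(a^\top v-j-\tfrac12)-(D+1)\|w-w'\|_1.$$

Write $\ell$ as a sum of $d$ functions of one bit each, placing the constant $-\epsilon(j+\frac12)$ with the first bit. Each summand is at most $D+1$ in absolute value. Divide its two values by $D+1$, and use them as the losses of the corresponding pair of assets. The losses of the assets selected by $(v,w)$ then sum to $\ell(v,w)/(D+1)$.

If $w'\ne w$, then $\ell(v,w)\le-1/2$. If $w'=w$, then $|\ell(v,w)|\ge1/2$. Since $D$ is even,

$$\sum_{j=0}^D(-1)^j\operatorname{sign}(z-j-\tfrac12)=-(-1)^z\qquad(z=0,\dots,D).$$

Consequently, at every cell of the block,

$$\Pr\{\ell(v,w)>0\}=2^{-\rho}\Big(\frac12-\frac{\tau_{v,w}}{2(D+1)\sqrt{3K}}\Big).\tag{3.3}$$

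*Step 3 (the full law).* Put $b=1/(8rd(D+1))$. The law $P_\tau$ has three parts.

- With probability $2^\rho p$, choose a sector uniformly. Draw its blocks independently as in Step 2. All other assets have loss zero.
- With probability $p/2$, every asset has loss $b$.
- Split the remaining probability equally between two hinge scenarios. These have losses $\pm(1,-1)$ on the reserved assets and zero elsewhere.

All losses lie in $[-1,1]$, and each hinge has mass at least $5/16$.

*Step 4 (sites and condition (a)).* A site $\omega=(\omega_1,\dots,\omega_r)$ chooses one cell in each sector. Its segment places weight $1/(2rd)$ on each of the $rd$ selected assets, and weights $(1\pm bt)/4$ on the reserved assets. Take $A=1$ and $u_\omega=r^{-1/2}\sum_ie_{\omega_i}$, which is a unit vector.

In a sector scenario, the portfolio loss is $\ell/(2rd(D+1))$. It does not depend on $t$, and it is either at least $2b$ or at most $-2b$. The hinge losses are $\pm bt/2$. By (3.3), the high mass is $p/2-\gamma$, where

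$$\gamma=\frac{p\,u_\omega^\top\tau}{2(D+1)\sqrt{3Kr}},\qquad|\gamma|\le p/2.$$

Lemma 2.1 gives condition (a) with

$$\theta=\frac1{16rd(D+1)^2\sqrt{3Kr}}.\tag{3.4}$$

*Step 5 (condition (b)).* Set $s=H/r$. Let $\mu\in[-1,1]^{rH}$ satisfy $\|\mu\|_2^2\le s$. For a uniform site, $Y=\sum_i|\mu_{\omega_i}|$ is a sum of independent variables in $[0,1]$. Its mean is

$$\mathbb EY=\|\mu\|_1/H\le\sqrt{rHs}/H=1.$$

Hence $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}\le e^2$, and

$$\operatorname{avg}_\omega(u_\omega^\top\mu-\tfrac14)_+\le\mathbb E(Y-\sqrt r/4)_+\le e^{2-\sqrt r/4}=:\varepsilon.$$

*Step 6 (conditions (c) and (d)).* By (3.2), $s\ge16n+4nL$. Since $n\ge r$, we have $\varepsilon+e^{-s/8}\le9e^{-\sqrt r/4}$. Moreover,

$$\sqrt r/4\ge C_1\Lambda/4,\qquad\log(n/\theta)\le2\Lambda+O(\log(C_1\Lambda)).$$

Thus (c) holds for large $C_1$.

Only the scenario probabilities depend on $\tau$. The number of possible scenarios is

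$$S\le r\big(2^{d+1}(D+1)\big)^B+3\le r\,2^{3n/(2r)}+3\le e^n.$$

Therefore $\log(1+MS^N)\le1+nL\le s/4$, which is (d).

Now fix $C_1$. Then $r=O(\Lambda^2)$, $d=O(\Lambda)$ and $K=O(\Lambda^5(1+pL))$. Equation (3.4) gives $\theta\ge c\Lambda^{-9}(1+pL)^{-1/2}$, and Lemma 2.2 proves (3.1). $\square$

### 3.2. A fixed number of assets

With $n$ fixed, there is no room for a growing number of sectors. We use a fine lattice of portfolios instead, and obtain condition (b) from a restricted isometry.

For an odd prime $Q$, let $h:\mathbb Z\to\{-1,0,1\}$ be the $Q$-periodic square wave with $h(0)=0$ and

$$h(z)=\begin{cases}1,&1\le z\le(Q-1)/2,\\-1,&(Q+1)/2\le z\le Q-1.\end{cases}$$

Write $[Q]_0=\{0,\dots,Q-1\}$.

**Lemma 3.2** (Square-wave design). *Let $s$ be a positive integer with $25s\le Q^D$, and let $K\ge Cs\log^4(Q^D)$. There are $a_i\in[Q]_0^D$ and $c_i\in[Q]_0$, $i=1,\dots,K$, for which the vectors*

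$$u_v=K^{-1/2}\big(h(a_i^\top v+c_i)\big)_{i=1}^K,\qquad v\in[Q]_0^D,$$

*satisfy $1/3\le\|u_v\|_2^2\le1$ and condition (b) with $\varepsilon=3s/(2Q^D)$.*

The proof is in Appendix A.2.

**Theorem 3.2** (Tolerance in fixed dimension). *Let $n\ge3$, $p\le1/4$ and $L'=2+N+\log M$. There is a finite audit library $\mathcal B$, depending only on $(n,N,M)$, with the following property. For every $(N,M)$-procedure, some finite scenario law $P_0$ on $[-1,1]^n$ satisfies*

$$\inf_{q\ge0}d_{\mathcal B}(f_q,f_0)\ge c_n\,(L'\log^6L')^{-\frac12-\frac9{2(n-2)}}\tag{3.5}$$

*with probability one over a training sample from $P_0$.*

*Proof.* *Step 1 (parameters and sites).* Set

$$D=n-1,\qquad s=\lceil C_nL'\log L'\rceil,\qquad K=\lceil s\log^5s\rceil,$$

with $C_n$ large. Choose an odd prime $Q$ between $K^{3/(2(D-1))}$ and twice that number. Since $\log(Q^D)=O_n(\log s)$, Lemma 3.2 applies.

Use coordinates $y_l=3DQx_l-Q$, $l=1,\dots,D$. In these coordinates, $\mathcal X$ contains $[-Q,2Q]^D$, and $\|y\|_1\le4DQ$ throughout $\mathcal X$. The site $v\in[Q]_0^D$ has the segment

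$$y=v+\frac t{8Q}e_1,\qquad|t|\le1.$$

Since $v\pm Qe_1$ is feasible, we may take $A=8Q^2$.

*Step 2 (the law).* Put $\psi_j=(h(j+1)-h(j))/2\in[-1,1]$, and let

$$\mathcal J=\{0\le j<DQ^2:\psi_j\ne0\}.$$

There are three jumps per period, so $|\mathcal J|=3DQ$. Because $h(0)=h(DQ^2)=0$, telescoping gives

$$\sum_{j\in\mathcal J}\psi_j\operatorname{sign}(z-j-\tfrac12)=h(z)\qquad(z=0,\dots,DQ^2).\tag{3.6}$$

Let $\eta=p/(12DQK)$. For $\tau\in\{\pm1\}^K$, use the following unscaled scenarios.

| Loss | Index range | Probability |
|---|---|---|
| $\pm(a_i^\top y+c_i-j-\frac12)$ | $i\le K$, $j\in\mathcal J$ | $\eta(1\mp\tau_i\psi_j)$ |
| $\pm Q(y_1-l)$ | $l\in[Q]_0$ | $p/(4Q)$ each |
| $1/4$ | one scenario | $p/2+p/(4Q)$ |
| $-1$ | one scenario | the remainder |

Each of the first two rows has total mass $p/2$, so the remainder is nonnegative. Every listed function is at most $5DQ^2$ in absolute value on $\mathcal X$. Dividing by $5DQ^2$ defines a law $P_\tau$ on $[-1,1]^n$.

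*Step 3 (condition (a)).* Work with unscaled losses on the segment at $v$. A first-row loss is a half-integer at the center and moves by less than $1/8$. It therefore stays above $3/8$ or below $-3/8$. Since $0\le a_i^\top v+c_i<DQ^2$, identity (3.6) shows that the high mass in this row is $p/4-\gamma$, where

$$\gamma=\eta\sqrt K\,u_v^\top\tau,\qquad|\gamma|\le\frac p{12DQ}.$$

In the second row, $l=v_1$ gives the hinge losses $\pm t/8$. Every other $l$ gives one high and one low scenario, adding high mass $(Q-1)p/(4Q)$ in total.

The high mass is thus less than $p$. The combined high and buffer mass is exactly $p-\gamma$, and each hinge has mass $p/(4Q)\ge|\gamma|$. Lemma 2.1, followed by rescaling, gives (a) with

$$\theta=\frac1{240D^2Q^3\sqrt K}.$$

*Step 4 (the remaining conditions).* Lemma 3.2 supplies (b). After substituting $A$, $\theta$ and $\varepsilon$, condition (c) holds whenever

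$$\frac{s\sqrt K}{Q^{D-1}}+Q\sqrt K\,e^{-s/8}$$

is below a constant depending only on $n$. The first term is at most $s/K\le\log^{-5}s$. The second tends to zero because $Q$ and $K$ are polynomial in $s$. So (c) holds for large $C_n$.

There are at most $6DQK+2Q+2$ scenarios, and their locations do not depend on $\tau$. Thus $\log S=O_n(\log s)$, and (d) also holds for large $C_n$.

Finally, $\theta\ge c_nK^{-1/2-9/(2(n-2))}$ and $K=O_n(L'\log^6L')$. Lemma 2.2 gives (3.5). $\square$

## 4. Library size and certified rejection

We next compare the lower bounds with attainable tolerances, and then return to the audit.

### 4.1. Attainable tolerances

The following upper bounds use standard sampling and approximation arguments.

**Proposition 4.1** (Upper bounds). *Each statement holds for every law $P_0$ on $[-1,1]^n$. All engines are finite-scenario ES functions, and all weights sum to one. The libraries in (i), (iii) and (iv) do not depend on $P_0$. Engine scenarios are bounded by one, except in (iv), where they are bounded by two.*

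*(i) For each integer $K\ge1$, a library of $(K+1)^{nK}$ engines has a mix with $d_{\mathcal X}(f_q,f_0)\le3/\sqrt{pK}$.*

*(ii) The historical engine $\hat f$ on $N\ge1$ independent observations satisfies $\mathbb E\,d_{\mathcal X}(\hat f,f_0)\le Cp^{-1}\sqrt{\log(2n)/N}$.*

*(iii) For $\delta\in(0,1)$, a library with $\log M\le C_{n,p}\,\delta^{-2n/(n+1)}\log(2/\delta)$ contains an engine with $d_{\mathcal X}(f_m,f_0)\le\delta$.*

*(iv) For $n=2$ and $M\ge2$, a library of $M$ engines has a mix with $d_{\mathcal X}(f_q,f_0)\le1/(M-1)$.*

*Proof.* (i) Round each coordinate of $W$ to the nearest of $K+1$ equally spaced points in $[-1,1]$. The resulting ES function $f$ satisfies $d_{\mathcal X}(f,f_0)\le2/K$. Use one engine for the empirical law of each $K$-tuple of grid points. Weight it by the probability of drawing that tuple from the rounded law. The mix is then the expected empirical ES, $\mathbb E\hat f$, and (2.1) gives $\mathbb E\hat f\le f$.

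Fix $x$, and choose a tail weight $\varphi(W)\in[0,1]$ with $\mathbb E\varphi=p$ and $\mathbb E[\varphi\,x^\top W]=pf(x)$. Let $\hat{\mathbb E}$ denote the empirical mean. Using $z_+\ge\varphi z$ and $|\zeta|\le1$ in (2.1), we get

$$\hat f(x)\ge p^{-1}\hat{\mathbb E}[\varphi\,x^\top W]-|1-\hat{\mathbb E}\varphi/p|.$$

Since $\operatorname{Var}\varphi\le p$, taking expectations gives $\mathbb E\hat f(x)\ge f(x)-1/\sqrt{pK}$. Adding the rounding error proves (i).

(ii) By (2.1),

$$d_{\mathcal X}(\hat f,f_0)\le\frac2p\sup_{x\in\mathcal X,\,|\zeta|\le1}\big|(\hat{\mathbb E}-\mathbb E)(x^\top W-\zeta)_+\big|.$$

Let $\epsilon_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) bound the expected supremum by a constant times

$$\mathbb E\Big\|\frac1N\sum_i\epsilon_iW_i\Big\|_\infty+N^{-1/2}\le C\sqrt{\log(2n)/N}.$$

(iii) We use the following result of Matoušek (1995), combined with Matoušek et al. (1993). Every finite set in $\mathbb R^n$ has a subset of size $O_n(\epsilon^{-2n/(n+1)})$ whose uniform law matches all halfspace probabilities within $\epsilon$.

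By (ii) and a small perturbation, $f_0$ is uniformly approximable by ES functions of uniform laws on distinct points of the cube. Apply the quoted result to such a law with $\epsilon=cp\delta$. An error $\epsilon$ in a loss distribution function on $[-1,1]$ changes ES by at most $2\epsilon/p$. Now round the selected points to a grid of spacing $c\delta$, and count the possible lists.

(iv) On portfolios $(t,1-t)$, the function $f_0$ is convex with slopes in $[-2,2]$. Up to a constant, it therefore equals $\int2|t-z|\,d\nu(z)$ for a probability measure $\nu$ on $[0,1]$. Round $z$ randomly to its neighbors in a grid of spacing $1/(M-1)$, preserving its mean. This raises the integral by between zero and $1/(M-1)$. Each function $2|t-z|$ is the ES of two equally likely losses $\pm2(t-z)$. $\square$

For fixed $\alpha$, parts (i) and (ii) attain the order $(1+L)^{-1/2}$ of Theorem 3.1, up to logarithms. Use (ii) when $N\ge L/2$, and (i) otherwise.

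### 4.2. The size of a universal library

Let $M^*(\delta)$ be the least size of a fixed convex library such that $\inf_{q\ge0}d_{\mathcal X}(f_q,f_0)\le\delta$ for every law on $[-1,1]^n$.

**Corollary 4.2** (Library size). *Let $p\le1/4$ and $\delta\in(0,1)$.*

*(i) Put $\Lambda_\delta=\log(n/(p\delta))$. If $n\ge C\Lambda_\delta^3$ and $\delta\le c\Lambda_\delta^{-9}$, then*

$$\frac{c\,n}{p\delta^2\Lambda_\delta^{18}}\le\log M^*(\delta)\le\frac{C\,n\Lambda_\delta}{p\delta^2}.$$

*(ii) For fixed $n\ge3$ and fixed $p$, as $\delta\to0$,*

$$\delta^{-2+\frac{18}{n+7}+o(1)}\le\log M^*(\delta)\le\delta^{-2+\frac2{n+1}-o(1)}.$$

*(iii) For $n=2$, $M^*(\delta)\le1+\lceil1/\delta\rceil$.*

*Proof.* Proposition 4.1 gives all the upper bounds. For (i), take $K=\lceil9/(p\delta^2)\rceil$.

For the lower bound in (i), put $L=(\log M^*(\delta))/n$. We may assume $L\le1/(p\delta^2)$, in which case $\Lambda\le2\Lambda_\delta$. Theorem 3.1 with $N=0$ gives

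$$1+pL\ge c'\delta^{-2}\Lambda_\delta^{-18}.$$

The assumption on $\delta$ makes the right side at least two, and the claim follows. The lower bound in (ii) follows by inverting (3.5) with $N=0$. $\square$

**Remark 4.1** (Mixing laws). The rounding step in Proposition 4.1(i) approximates every law by a mixture of $(K+1)^n$ point masses, with ES discrepancy at most $2/K$. Mixing laws therefore needs only $\log M=O(n\log(2/\delta))$. For three assets and fixed $p$, this is $O(\delta^{-3})$ components. Mixing risk functions needs at least $\exp(\delta^{-1/5+o(1)})$.

### 4.3. Consequences for the audit

**Corollary 4.3** (Rejection or a wide certificate). *Consider the rule of Fan (2026), under its validation and boundedness assumptions, with a deterministic fitting procedure. Suppose Theorem 3.1 or 3.2 applies. Let $\underline\delta$ be its lower bound and $P_0$ the corresponding law.*

*(i) With the constructed audit library, if $\delta+4e_T<\underline\delta$, the engines are rejected with probability at least $1-\beta$.*

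*(ii) With any audit library and any validation size, with probability at least $1-\beta$, either the engines are rejected or $\Gamma_T\ge\underline\delta$.*

*Proof.* On the validation event, every admissible $q$ satisfies $d_{\mathcal B}(f_q,f_0)\le\delta+4e_T$ and $d_{\mathcal X}(f_q,f_0)\le\Gamma_T$ (Fan, 2026, Theorems 2.4 and 3.1). Compare these inequalities with the lower bound. $\square$

Part (ii) uses only the fact that $\Gamma_T$ bounds $d_{\mathcal X}$. It therefore survives any sharper concentration radius, audit design or interpolation parameter. It does not assert that the chosen portfolio has large regret, because a mix can have a good minimizer while misreporting other risk differences.

## 5. Conclusion

Model tolerance limits the engine-mix certificate even when validation is exact. For bounded returns, many assets and small $\delta$, a universal library has log-size $n/(p\delta^2)$ up to logarithmic factors. In the many-asset regime and at fixed $\alpha$, even $e^{nN}$ deterministically fitted engines have essentially the worst-case accuracy of historical simulation. Superpolynomial library size is already necessary with three assets, while mixing return laws remains polynomial in every fixed dimension.

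The exact exponent in Corollary 4.2(ii) remains open. It would also be useful to identify which conditions on the loss density near Value-at-Risk make small libraries sufficient, since both constructions rely on gaps at that threshold.

## Appendix A. Proofs of auxiliary results

### Appendix A.1. Prescribed Fourier signs

*Proof of Lemma 3.1.* Choose $K$ elements of $\mathbb F_2^D$ successively, avoiding earlier elements and sums of three distinct earlier elements. Fewer than $K^3$ choices are excluded at each step, so this is possible. No four distinct elements of the resulting set $\mathcal V$ sum to zero.

Let $g(a)=\sum_{v\in\mathcal V}z_v(-1)^{a^\top v}$, with $a$ uniform. Then $\mathbb Eg^2=\|z\|_2^2$ and $\mathbb Eg^4\le3\|z\|_2^4$. Hölder's inequality gives

$$\mathbb E|g|\ge\frac{(\mathbb Eg^2)^{3/2}}{(\mathbb Eg^4)^{1/2}}\ge\frac{\|z\|_2}{\sqrt3}\ge\frac{\|z\|_1}{\sqrt{3K}}.$$

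The functional $g\mapsto\sum_vz_v\tau_v/\sqrt{3K}$ thus has norm at most one on this subspace of $L^1$. By Hahn–Banach, it has the form $g\mapsto\mathbb E[\phi g]$ with $\|\phi\|_\infty\le1$. $\square$

### Appendix A.2. Square-wave design

We use the restricted isometry theorem for bounded orthonormal systems (Foucart and Rauhut, 2013, Theorem 12.31), in the following form. Let $\chi_1,\dots,\chi_U$ be orthonormal functions on a probability space, each bounded by $\sqrt{3/2}$. Draw $K\ge Cs'\log^4U$ independent points $z_i$, and put $\Phi_{iv}=\chi_v(z_i)/\sqrt K$. With positive probability,

$$\tfrac12\|y\|_2^2\le\|\Phi y\|_2^2\le\tfrac32\|y\|_2^2\tag{A.1}$$

for every $y$ with at most $s'$ nonzero coordinates.

*Proof of Lemma 3.2.* Give $(a,c)\in\mathbb F_Q^{D+1}$ the uniform law. For $v\ne v'$, the residues $a^\top v+c$ and $a^\top v'+c$ are independent and uniform. The square wave has mean zero and mean square $1-1/Q$. Hence the functions

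$$\chi_v(a,c)=\frac{h(a^\top v+c)}{\sqrt{1-1/Q}}$$

are orthonormal and bounded by $\sqrt{3/2}$. Fix a sample satisfying (A.1) with $s'=25s$.

The vector $u_v$ is $\sqrt{1-1/Q}$ times a column of $\Phi$, so $\|u_v\|_2^2\ge1/3$. The bound $\|u_v\|_2\le1$ follows from $|h|\le1$.

Let $\|\mu\|_2^2\le s$. A matrix and its transpose have the same operator norm, so (A.1) implies

$$\sum_{v\in E}(u_v^\top\mu)^2\le3s/2\qquad\text{whenever }|E|\le25s.\tag{A.2}$$

Since $25/16>3/2$, fewer than $25s$ sites can have $u_v^\top\mu>1/4$. Apply (A.2) to those sites and use $z-\frac14\le z^2$. This gives $\sum_v(u_v^\top\mu-\frac14)_+\le3s/2$. Dividing by $Q^D$ proves the claim. $\square$
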